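# A Universal Prediction-Free Dispatch Strategy and a Pairwise Test for Virtual Power Plants with Convex or Equally Rated On/Off Units

Claude

*Autonomous unpublished manuscript*

**Abstract—** A Virtual Power Plant must divide a power request among its local units before it knows how the request continues. Strategies that match perfect prediction on every feasible request are known for a few unit models, and counterexamples are known for a few others. This paper gives a general criterion for known, bounded units on a finite horizon. Each unit is assigned one number, its agility, which is its best expected profit under independent random prices.

Suppose that all units are convex, or that all are on/off units of equal rating. It is proved that an optimal prediction-free strategy exists exactly when agility is additive, and that maximizing the remaining agility at each sample is then optimal. One strategy is therefore optimal whenever any is. Moreover, with one balance equation, a portfolio has an optimal prediction-free strategy if and only if every pair of its units has one.

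This yields polynomial-time tests for equally rated finite-state on/off units and for lossless storage with fixed power limits, in both cases without operating costs. For arbitrary nonconvex units, with requests in the convex hull of the feasible ones, the unavoidable imbalance of a replicated portfolio either stays bounded or grows linearly. Finally, explicit criteria are given for energy-limited units with availability or minimum runtime constraints.

## I. INTRODUCTION

A Virtual Power Plant offers the combined flexibility of many small devices to a master controller. At each sample it receives a request and decides which devices will serve it. This decision determines what the portfolio can do later. Since the request typically compensates forecast errors, the decision should not itself depend on a forecast.

Petersen, Bendtsen and Stoustrup [1] showed that forecasts are sometimes unnecessary. For one-directional integrators with power and energy limits, a quadratic program solved at each sample does as well as a controller that knows the whole request. The program ranks units by an *Agility Factor*, the time for which a unit can continue at full power. Related results appear in [2], [3] and [4], and the last of these traces the rule back to water management.

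The problem is posed in [1] for general units, but solved only for integrators. That paper closes with availability and minimum runtime constraints. It doubts that an optimal strategy survives them, and asks whether general prediction-free strategies can nevertheless be formulated. Heuristic priorities for such models were proposed in [5].

Later work has treated the question one model at a time. Optimal causal strategies need not exist for deadlines [6], partial availability [7] or two-sided operation [8]. In [9] general polytopic resources are considered, and causality is shown to cost nothing when the resources are scaled copies of one set or have no dynamics. To our knowledge, there has been no necessary and sufficient condition for general convex units, and no strategy computed unit by unit that succeeds in all solvable cases.

The contribution of this paper is to provide both. Call a portfolio *agile* if some prediction-free strategy matches perfect prediction on every feasible request. For portfolios of convex units, and for portfolios of equally rated on/off units, we prove the following.

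1. **One strategy suffices.** A single separable program, solved at each sample, is optimal for every agile portfolio (Theorem 1). Each of its terms depends on one unit only. For on/off units without costs, it switches on the units having the largest fraction of their remaining feasible schedules switched on now.

2. **Pairs decide.** A portfolio is agile if and only if every pair of its units is agile. For convex units with $d$ balance equations per sample, pairs are replaced by groups of $d+1$, and this number is sharp (Theorem 2).

The horizon and the couplings across time within each unit are arbitrary. From these results we derive a dichotomy for large portfolios of nonconvex units (Theorem 3), polynomial-time tests (Theorem 4), and explicit answers for the two kinds of constraint raised in [1] (Theorems 5 and 6).

Several ingredients come from elsewhere. Ranking units by their individual responses to a price is the idea behind Whittle's index [10], and devices bid against independent random prices in [11]. The link between logistic noise and log-sum-exp recursions is standard in dynamic discrete choice [12]. In [13] the fraction of feasible *aggregate* trajectories serves as a flexibility signal, for a given disaggregation policy. Here the schedules of *individual* units are counted in order to obtain that policy. For finite-state units without costs, being agile amounts to history-determinism of a product automaton. This can be tested in time polynomial in the size of the automaton [14], but that size is exponential in the number of units.

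Section II formulates the problem, and Section III proves the general theorems. Section IV treats availability and minimum runtime. Section V works through two small examples, and Section VI discusses what remains open.

## II. PROBLEM FORMULATION

### A. General Form of the Dispatch Problem

There are $K$ samples, with $d$ balance equations at each. A *schedule* is a sequence $p=(p(1),\dots,p(K))$ with $p(k)\in\mathbb R^d$. The usual case is $d=1$. Larger $d$ covers several commodities, or requests announced in blocks of $d$ periods.

**Definition 1 (Local Unit):** A *local unit* is an upper semicontinuous function $J:(\mathbb R^d)^K\to\mathbb R\cup\{-\infty\}$ whose domain $X=\{p:J(p)>-\infty\}$ is nonempty and compact, and which is bounded on $X$. The set $X$ contains the feasible schedules, and $J(p)$ is the reward of $p$. For $K=0$ a unit is a real number.

The unit is *convex* if $J$ is concave. It is *on/off* if $d=1$ and $X\subseteq\{0,1\}^K$, so all on/off units have the same rating. A portfolio $J_1,\dots,J_N$ is *regular* if all its units are convex or all are on/off.

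A nonempty compact set is identified with the unit that has reward zero on that set. A unit scaled by $w>0$ is $(w\circ J)(p)=wJ(p/w)$, which for a set $X$ is $wX$.

With perfect prediction, the best total reward for the request $u$ is

$$ (J_1\oplus\dots\oplus J_N)(u)=\max\Big\{\sum_i J_i(p_i):\ \sum_i p_i=u\Big\}. \tag{1}$$

By compactness this *aggregate* is again a unit, and it is convex if all $J_i$ are. Its domain is the set of *feasible requests*. For sets, $\oplus$ is the Minkowski sum and $\le$ is inclusion.

Let $D(J)$ be the set of first entries of feasible schedules of $J$. For $x\in D(J)$, the *residual unit* $J[x](q)=J(x,q)$ has horizon $K-1$. If $G=\bigoplus_iJ_i$ and $v\in D(G)$, then pointwise

$$ G[v]=\max\Big\{\bigoplus_i J_i[y_i]:\ y_i\in D(J_i),\ \sum_i y_i=v\Big\}. \tag{2}$$

**Definition 2 (Agile Portfolio):** A *prediction-free strategy* knows the units and chooses each $p_i(k)$ as a function of $u(1),\dots,u(k)$. It *attains* a unit $G$ if, for every $u$ in the domain of $G$,

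$$\sum_ip_i=u\quad\text{and}\quad\sum_iJ_i(p_i)\ge G(u).$$

It is *optimal* if it attains the aggregate (1). A portfolio is *agile* if it has an optimal prediction-free strategy.

**Remark 1 (Reserve Objective):** The objective in [1] is the total reserve offered over the horizon. An optimal strategy for the bare sets $X_i$ keeps every feasible continuation of the request available. At every sample it therefore offers the largest upward reserve and the largest downward reserve that any dispatch of the same history could offer. Conversely, a strategy that is always optimal for the reserve objective must serve every feasible request. The question in [1] is thus the zero-reward case of Definition 2.

### B. Local Units with Temporal Constraints

Two concrete models, both with $d=1$ and zero reward, are used in Section IV.

**Definition 3 (Finite-State Unit):** An on/off set has *width* $M$ if it is given by a directed graph with layers $0,\dots,K$ and at most $M$ nodes per layer. Layer 0 has one node. Each node has at most one edge labeled 0 and at most one labeled 1 into the next layer. The feasible schedules are the label sequences of the paths from layer 0 to layer $K$.

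Any combination of availability, an energy budget, a minimum runtime, a minimum downtime and a limit on starts has width $O(K^3)$.

**Definition 4 (Storage Unit):** A *storage unit* with availability set $A\subseteq\{1,\dots,K\}$ and power limits $\underline P<\overline P$ is a nonempty set of the form

$$ \underline P\le p(k)\le\overline P\ \ (k\in A),\qquad p(k)=0\ \ (k\notin A),\qquad \underline E(k)\le\sum_{j\le k}p(j)\le\overline E(k)\ \ (1\le k\le K).$$

This includes the integrators of [1], lossless two-sided batteries, and vehicles with charging deadlines.

## III. UNIVERSAL DISPATCH STRATEGY

### A. Agility

Let $\Lambda\in\mathbb R^d$ have independent logistic entries, with distribution function $1/(1+e^{-s})$. Its density is positive everywhere, and

$$\mathbb E\Lambda_j=0,\qquad \mathbb E\max(0,\Lambda_j+s)=\ln(1+e^s),\qquad \mathbb E|\Lambda_j|=2\ln 2.$$

**Definition 5 (Agility):** For $K=0$ put $\mathcal A(J)=J$. For $K\ge1$ put

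$$ V_J(x)=\mathcal A(J[x]),\qquad H_J(\lambda)=\max_{x\in D(J)}\{\lambda\cdot x+V_J(x)\},\qquad \mathcal A(J)=\mathbb E\,H_J(\Lambda), \tag{3}$$

with $V_J=-\infty$ outside $D(J)$. We abbreviate $V_{J_i},H_{J_i}$ to $V_i,H_i$.

Thus $\mathcal A(J)$ is the best expected profit of the unit when it sees a fresh random price at each sample. These prices are fictitious and carry no information about the request.

**Lemma 1:**

(a) Agility is well defined and finite. The function $V_J$ is upper semicontinuous and bounded on $D(J)$, and it is concave for a convex unit. The function $H_J$ is continuous.

(b) $\mathcal A(w\circ J)=w\mathcal A(J)$.

(c) If $\bigoplus_iJ_i\le G$, then $\sum_i\mathcal A(J_i)\le\mathcal A(G)$. For $K\ge1$, moreover,

$$ \sum_iV_i(x_i)\le V_G\Big(\sum_ix_i\Big),\qquad \sum_iH_i\le H_G. \tag{4}$$

(d) For an on/off unit, $\mathcal A(J)=\ln\sum_pe^{J(p)}$. In particular $\mathcal A(X)=\ln|X|$ for an on/off set.

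*Proof:* (a) Put $W_K=J$. For a feasible prefix $h$ of length $k-1$ put

$$W_{k-1}(h)=\mathbb E\max_x\{\Lambda\cdot x+W_k(h,x)\},$$

and put $W_{k-1}=-\infty$ elsewhere. The feasible prefixes of each length form a compact set. Suppose $W_k$ is upper semicontinuous and bounded on its domain. For each price $\lambda$ the maximum is then attained, is upper semicontinuous in $h$, and is bounded in absolute value by a constant times $1+\|\lambda\|$. By Fatou's lemma, $W_{k-1}$ is upper semicontinuous, and it is bounded on its domain. Partial maximization and expectation also preserve concavity. Now $V_J=W_1$ and $\mathcal A(J)=W_0$. Finally $H_J$ is finite and convex, hence continuous.

(b) This follows by induction from $(w\circ J)[wx]=w\circ(J[x])$.

(c) The case $K=0$ is immediate. For $x_i\in D(J_i)$ we have $\bigoplus_iJ_i[x_i]\le G[\sum_ix_i]$, so induction gives the first inequality in (4). Add $\lambda\cdot\sum_ix_i$ and maximize to obtain the second. Then take expectations.

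(d) If $D(J)=\{x\}$, then $\mathcal A(J)=V_J(x)$. If $D(J)=\{0,1\}$, then

$$\mathcal A(J)=\mathbb E\max\{V_J(0),\Lambda+V_J(1)\}=\ln\big(e^{V_J(0)}+e^{V_J(1)}\big).$$

Induction completes the proof. ∎

**Lemma 2:** If a prediction-free strategy for $J_1,\dots,J_N$ attains $G$, then $\mathcal A(G)\le\sum_i\mathcal A(J_i)$.

*Proof:* The case $K=0$ is immediate. Let $v\in D(G)$, and let $(x_i)$ be the first dispatch of the strategy for this request. The rest of the strategy attains $G[v]$ with the units $J_i[x_i]$. By induction $V_G(v)\le\sum_iV_i(x_i)$. Since $\sum_ix_i=v$, it follows that $\lambda\cdot v+V_G(v)\le\sum_iH_i(\lambda)$. Maximize over $v$ and take expectations. ∎

**Definition 6 (Maximum Agility Strategy):** At each sample let $J_i$ denote the current residual units and $v$ the current request. Dispatch any solution of

$$ \max_{x_i\in D(J_i)}\ \sum_{i=1}^N\mathcal A(J_i[x_i])\qquad\text{s.t.}\qquad\sum_{i=1}^Nx_i=v. \tag{5}$$

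Say that a portfolio is *tight in* a unit $G$ if

$$\bigoplus_iJ_i\le G\quad\text{and}\quad\sum_i\mathcal A(J_i)=\mathcal A(G).$$

The next lemma turns this single equality of expectations into a statement about every request. It uses the Fenchel–Moreau theorem [15, Thm. 12.2]: if $S:\mathbb R^n\to\mathbb R\cup\{-\infty\}$ is concave, upper semicontinuous and not identically $-\infty$, then

$$ S(v)=\inf_\lambda\{S^*(\lambda)-\lambda\cdot v\},\qquad\text{where}\quad S^*(\lambda)=\sup_z\{\lambda\cdot z+S(z)\}. \tag{6}$$

**Lemma 3:** Let $K\ge1$, let the portfolio be tight in $G$, and let $v\in D(G)$. Then

$$ V_G(v)\le\inf_\lambda\Big\{\sum_iH_i(\lambda)-\lambda\cdot v\Big\}. \tag{7}$$

Suppose also that all $J_i$ are convex, or that all are on/off and the domain of $G$ lies in $\mathbb Z^K$. Then (5) is feasible, and for every solution $(x_i)$ the portfolio $(J_i[x_i])$ is tight in $G[v]$.

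*Proof:* The function $H_G-\sum_iH_i$ is continuous, is nonnegative by (4), and has expectation zero. Since $\Lambda$ has a positive density, it vanishes everywhere. The inequality $\lambda\cdot v+V_G(v)\le H_G(\lambda)$ now gives (7).

Let $S(v)$ be the value of (5), equal to $-\infty$ when (5) is infeasible. Then $S^*=\sum_iH_i$. We show that the right side of (7) equals $S(v)$.

For convex units, $S$ is concave and upper semicontinuous by Lemma 1(a) and compactness, so (6) applies.

For on/off units, suppose $f$ units must be on and $m$ units have a choice. Then $S$ is finite exactly at $f,\dots,f+m$. Its successive increments are the numbers $V_i(1)-V_i(0)$ of those $m$ units, in decreasing order. The piecewise linear interpolant of $S$ on $[f,f+m]$ is therefore concave, and it has the same conjugate $S^*$. Apply (6) to the interpolant at the integer $v$.

In both cases $S(v)\ge V_G(v)>-\infty$. So (5) has a solution, and by (4) every solution satisfies $\sum_iV_i(x_i)=V_G(v)$. Together with $\bigoplus_iJ_i[x_i]\le G[v]$, this is tightness. ∎

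**Theorem 1:** For a regular portfolio the following are equivalent.

(a) The portfolio is agile.

(b) $\mathcal A(J_1\oplus\dots\oplus J_N)=\mathcal A(J_1)+\dots+\mathcal A(J_N)$.

(c) The Maximum Agility Strategy is optimal, however ties are broken.

*Proof:* Let $G$ be the aggregate. Lemmas 1(c) and 2 show that (a) implies (b).

If (b) holds, the portfolio is tight in $G$. Given a feasible request $u$, apply Lemma 3 at each sample in turn. The program (5) is always feasible, and tightness is preserved. After the last sample, tightness reads $\sum_iJ_i(p_i)=G(u)$. This proves (c), and (c) implies (a). ∎

### B. Reduction to Pairs

Let $\varphi_i:\mathbb R^d\to\mathbb R\cup\{-\infty\}$ be concave and finite at $x_i$. Call $(x_i)$ *balanced* on an index set $I$, with weights $w_i>0$, if

$$\sum_{i\in I}w_i(y_i-x_i)=0\quad\Longrightarrow\quad\sum_{i\in I}w_i\big(\varphi_i(y_i)-\varphi_i(x_i)\big)\le0.$$

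**Lemma 4:** Being balanced on $I$ does not depend on the weights. Moreover, $(x_i)$ is balanced on $\{1,\dots,N\}$ if and only if it is balanced on every $I$ with $|I|\le d+1$.

*Proof:* Fix points $y_i$ at which the $\varphi_i$ are finite, and put $\delta_i=y_i-x_i$ and $g_i=\varphi_i(y_i)-\varphi_i(x_i)$. Suppose $(x_i)$ is balanced on $I$ with weights $w$. Let $t\ge0$ be supported on $I$, with $\sum_it_i\delta_i=0$. Apply the definition to the points $x_i+\varepsilon(t_i/w_i)\delta_i$ for small $\varepsilon>0$. Concavity gives $\sum_it_ig_i\le0$. Taking $t$ to be another weight vector proves the first claim.

Balance passes to subsets, by leaving the other points fixed. Conversely, the cone $\{t\ge0:\sum_it_i\delta_i=0\}$ is generated by the vertices of its section $\sum_it_i=1$. That section is defined by $d+1$ equations, so each vertex has at most $d+1$ nonzero entries. Each vertex therefore satisfies $\sum_it_ig_i\le0$, and hence so does every vector in the cone. ∎

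**Theorem 2:** A regular portfolio is agile if and only if every sub-portfolio of at most $d+1$ units is agile. In particular, for $d=1$ it is agile if and only if every pair is. An agile portfolio of convex units remains agile when each unit is scaled by its own positive factor.

*Proof:* Write $G_I=\bigoplus_{i\in I}J_i$. If the portfolio is agile, Lemma 1(c) and Theorem 1 give

$$\mathcal A(G_I)+\sum_{i\notin I}\mathcal A(J_i)\le\mathcal A\Big(\bigoplus_iJ_i\Big)=\sum_i\mathcal A(J_i).$$

Hence $\mathcal A(G_I)\le\sum_{i\in I}\mathcal A(J_i)$. The reverse inequality is Lemma 1(c), so $I$ is agile.

Conversely, assume that every $I$ with $|I|\le d+1$ is agile. We show by induction on $K$ that $(w_i\circ J_i)$ is agile, where the $w_i>0$ are arbitrary for convex units and equal to 1 for on/off units. This also proves the claim about scaling. The case $K=0$ is trivial.

Let $G=\bigoplus_iw_i\circ J_i$ and $v\in D(G)$. Choose $(x_i)$ to maximize $\sum_iw_iV_i(x_i)$ subject to $\sum_iw_ix_i=v$. Fix $I$ with $|I|\le d+1$. Then $(x_i)_{i\in I}$ solves (5) for the unscaled sub-portfolio $I$ and the request $\sum_{i\in I}x_i$. This is immediate for on/off units and follows from Lemma 4 for convex units.

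By Theorem 1(c), this dispatch begins an optimal strategy for $I$. Hence the residual sub-portfolio $(J_i[x_i])_{i\in I}$ is agile, and its aggregate is $G_I[\sum_{i\in I}x_i]$. By (2), for $y_i\in D(J_i)$,

$$ \bigoplus_{i\in I}J_i[y_i]\le\bigoplus_{i\in I}J_i[x_i]\qquad\text{whenever}\quad\sum_{i\in I}y_i=\sum_{i\in I}x_i. \tag{8}$$

By the induction hypothesis the whole residual portfolio $(w_i\circ J_i[x_i])$ is agile. It remains to show that its aggregate is $G[v]$. By (2) it suffices to prove

$$ \bigoplus_iw_i\circ J_i[y_i]\le\bigoplus_iw_i\circ J_i[x_i]\qquad\text{whenever}\quad\sum_iw_iy_i=v. \tag{9}$$

For on/off units, the indices with $(x_i,y_i)=(1,0)$ are as numerous as those with $(x_i,y_i)=(0,1)$. Match them into disjoint pairs and apply (8) to each pair.

For convex units, fix $\mu\in(\mathbb R^d)^{K-1}$ and define the concave functions

$$\varphi_i(z)=\max_q\{\mu\cdot q+J_i(z,q)\}.$$

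Taking conjugates in (8) shows that $(x_i)$ is balanced for these functions on every $I$ with $|I|\le d+1$. Lemma 4 then gives $\sum_iw_i\varphi_i(y_i)\le\sum_iw_i\varphi_i(x_i)$. These two sums are the conjugates, at $\mu$, of the two sides of (9). Since $\mu$ is arbitrary, (6) yields (9).

Dispatching $(w_ix_i)$ and then following an optimal strategy for the residual portfolio is therefore optimal. ∎

**Remark 2 (Sharpness):** The number $d+1$ cannot be lowered. Let $K=2$, let $e_1,\dots,e_d$ be the coordinate vectors, and let $e$ be their sum. Take the $d+1$ line segments joining the zero schedule to $(e_1,0),\dots,(e_d,0)$ and $(e,e)$. For any $d$ of them the first request determines all schedules, so they are agile. For all $d+1$, the requests $(e,0)$ and $(e,e)$ need different first dispatches.

Regularity cannot be dropped either. The sets $\{(0,0),(1,0)\}$, $\{(0,0),(2,0)\}$ and $\{(0,0),(3,3)\}$ are pairwise agile for the same reason. Together they cannot serve both $(3,0)$ and $(3,3)$ without prediction.

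### C. Large Portfolios of Arbitrary Units

The second example depends on the indivisibility of a few units. In a large portfolio, small groups again decide the outcome, with no convexity assumption on the units.

Let $\mathcal T$ be any collection of nonempty compact sets of schedules, called *types*. Define the *gap* of $X_1,\dots,X_r$ by

$$ \gamma(X_1,\dots,X_r)=\mathcal A\big(\operatorname{conv}(X_1+\dots+X_r)\big)-\sum_j\mathcal A(X_j). \tag{10}$$

It is nonnegative by Lemma 1(c).

Consider a portfolio $w_1X_1,\dots,w_NX_N$ with $X_i\in\mathcal T$ and $w_i>0$, and put $C=\sum_iw_i\operatorname{conv}X_i$. A prediction-free strategy has *imbalance at most* $\varepsilon$ if, for every $u\in C$, it produces schedules $p_i\in w_iX_i$ with $\|u-\sum_ip_i\|_\infty\le\varepsilon$.

To *divide* $wX$ means to replace it by pieces $m_1X,\dots,m_sX$ whose positive weights sum to $w$. The counting of pieces in the next lemma is the Shapley–Folkman argument [16].

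**Lemma 5:** Let $K\ge1$, let $(w_aX_a)_{a=1}^n$ be tight in a compact convex set $C$, and let $v\in D(C)$. The units can be divided into at most $n+d$ pieces $m_bY_b$, with actions $x_b\in D(Y_b)$, such that $\sum_bm_bx_b=v$ and $(m_bY_b[x_b])$ is tight in $C[v]$.

*Proof:* Write $V_a,H_a$ for the functions (3) of $X_a$. Let $c$ bound all $|V_a|$ on their domains, and put

$$Z_a=\{(x,z):x\in D(X_a),\ -c\le z\le V_a(x)\}.$$

The set $Z=\sum_aw_a\operatorname{conv}Z_a$ is compact and convex. So $\hat S(y)=\max\{z:(y,z)\in Z\}$ is concave and upper semicontinuous, and $\hat S^*=\sum_aw_aH_a$. By (6) and (7), $\hat S(v)\ge V_C(v)$. Hence there are finitely many numbers $m_{a,x}\ge0$ with

$$\sum_xm_{a,x}=w_a,\qquad\sum_{a,x}m_{a,x}\,x=v,\qquad\sum_{a,x}m_{a,x}V_a(x)\ge V_C(v).$$

On this finite index set, maximize the last sum subject to the $n+d$ equations. An optimal vertex has at most $n+d$ positive entries, and these define the pieces.

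Since $C$ is convex, it contains $\sum_aw_a\operatorname{conv}X_a$. Therefore $\sum_{a,x}m_{a,x}X_a[x]\subseteq C[v]$. Lemma 1(c) now turns the last displayed inequality into an equality, which is tightness. ∎

**Theorem 3:**

(a) Suppose every group of at most $d+1$ distinct types has gap zero. Then every portfolio has a prediction-free strategy with imbalance at most $dK\rho$, where $\rho$ is the largest $\|\cdot\|_\infty$-diameter of a single unit $w_iX_i$.

(b) Suppose a group of distinct types has gap $\gamma>0$, and each of them has total weight at least $W$ in the portfolio. Then no prediction-free strategy has imbalance below $W\gamma/(2dK\ln2)$.

Consequently, for $n$ copies of a fixed portfolio, the least imbalance is either bounded in $n$ or of order $n$.

*Proof:* (a) Groups of size one give $\mathcal A(\operatorname{conv}X)=\mathcal A(X)$ for every type. By Theorem 1, the convex hulls of any $d+1$ or fewer distinct types are then agile. Scale the hull of each type in the portfolio by its total weight. These scaled hulls sum to $C$, and they are agile by Theorem 2. Thus $\mathcal A(C)=\sum_iw_i\mathcal A(X_i)$, so the original portfolio is tight in $C$.

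Apply Lemma 5 at each sample. The pieces serve the request exactly and without prediction. Each physical unit follows one of its pieces, scaled to its own weight $w_i$. When that piece is divided, the unit follows any one of the parts. Its schedule is therefore feasible.

At most $dK$ units are ever divided. An undivided unit causes no error. For a divided unit, its schedule and the total of its pieces both lie in $w_i\operatorname{conv}X_i$, so they differ by at most $\rho$.

(b) The set $C$ is $W$ times the sum of the hulls in the group, plus nonnegative multiples of hulls of types. Lemma 1(b) and (c) give

$$\mathcal A(C)\ge\sum_iw_i\mathcal A(X_i)+W\gamma.$$

Given a strategy with imbalance at most $\varepsilon$, let an extra unit $B=[-\varepsilon,\varepsilon]^{dK}$ absorb the error. The enlarged strategy attains $C$, and (3) gives $\mathcal A(B)=2\varepsilon dK\ln2$. By Lemma 2, $W\gamma\le2\varepsilon dK\ln2$.

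For the last statement, let $\mathcal T$ consist of the types present, and note that fixed schedules give imbalance $O(n)$. ∎

## IV. AVAILABILITY AND MINIMUM RUNTIME

Throughout this section $d=1$ and all rewards are zero.

### A. The Counting Rule and a Polynomial-Time Test

**Definition 7 (Counting Factor):** The *Counting Factor* of an on/off set $X$ is

$$ \kappa(X)=\frac{|\{p\in X:p(1)=1\}|}{|X|}. \tag{11}$$

Given the request $v$, the *counting rule* switches on the $v$ residual units with the largest Counting Factors.

For weighted sets $w_aX_a$, the *fractional counting rule* switches on pieces in decreasing order of $\kappa$ until their weights sum to $v$. It divides the last piece if necessary.

For a unit that has a choice, Lemma 1(d) gives $V(1)-V(0)=\ln(\kappa/(1-\kappa))$. Hence the counting rule is exactly the Maximum Agility Strategy for on/off sets.

**Lemma 6:** For on/off sets $X_1,\dots,X_n$ the following are equivalent.

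(i) Every pair $(X_a,X_b)$ is agile, the case $a=b$ included.

(ii) All gaps $\gamma(X_a)$ and $\gamma(X_a,X_b)$ vanish.

In that case, for any positive weights, the fractional counting rule serves every request in $C=\sum_aw_a\operatorname{conv}X_a$ exactly.

*Proof:* Under (ii),

$$\mathcal A(X_a+X_b)\le\mathcal A(\operatorname{conv}(X_a+X_b))=\mathcal A(X_a)+\mathcal A(X_b).$$

Lemma 1(c) and Theorem 1 give (i).

Assume (i). We prove by induction on $K$ that the rule serves $C$ and that $\mathcal A(C)=\sum_aw_a\mathcal A(X_a)$. Applied to one or two sets, the latter equality gives (ii). The case $K=0$ is trivial.

Apply the rule to $v\in D(C)$. Now let $a,b$ index the resulting pieces, with actions $x_a\in\{0,1\}$. These actions are feasible, because $v$ lies between the total weight with $\kappa=1$ and the total weight with $\kappa>0$.

Any two pieces, equal or not, act as the counting rule permits for that pair and the request $x_a+x_b$. By Theorem 1, all residual pairs are agile. As in (8),

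$$ X_a[0]+X_b[1]\subseteq X_a[1]+X_b[0]\qquad\text{if } x_a=1,\ x_b=0, \tag{12}$$

where the residual of an infeasible action is empty.

Write a point of $C$ with first entry $v$ as a weighted sum of schedules of the pieces. The weight on schedules starting with 0 in switched-on pieces equals the weight on schedules starting with 1 in switched-off pieces. Match these weights and exchange the schedules using (12). This shows that

$$C[v]=\sum_aw_a\operatorname{conv}\big(X_a[x_a]\big).$$

By induction the rule serves the rest of the request, and $V_C(v)=\sum_aw_aV_a(x_a)$. Since $v$ was arbitrary, $H_C\le\sum_aw_aH_a$. Take expectations and use Lemma 1(c). ∎

Thus, for on/off types scaled to arbitrary ratings, condition (i) determines which case of Theorem 3 applies. The next lemma reduces storage units to on/off sets. It extends the splitting into integer Agility Factors in [1, Lemma 2], using the familiar device of rounding partial sums.

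**Lemma 7:** Up to translation, each storage unit equals $\sum_jw_j\operatorname{conv}X_j$ for at most $2K+1$ on/off sets $X_j$ of width $K+1$, called its *components*. A portfolio of storage units is agile if and only if every pair of components is agile. In that case the fractional counting rule on the components is optimal.

*Proof:* Translating a unit by a fixed schedule does not affect whether a portfolio is agile. Subtract $\underline P$ at the samples in $A$. The unit becomes $(\overline P-\underline P)F$, where $F$ has the form

$$0\le x(k)\le\mathbf 1_A(k),\qquad l_k\le s_k\le h_k,\qquad s_k=x(1)+\dots+x(k).$$

For $\theta\in[0,1)$, let $X^\theta$ consist of the binary schedules supported on $A$ with

$$\lfloor l_k+\theta\rfloor\le s_k\le\lfloor h_k+\theta\rfloor\quad\text{for all }k.$$

Taking $s_k$ as the state gives width $K+1$. The rounded bounds are constant on each of at most $2K+1$ intervals of $\theta$. Let $\omega_j$ be the lengths of these intervals and $X_j$ the corresponding sets.

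The identity $\int_0^1\lfloor s+\theta\rfloor\,d\theta=s$ gives $\sum_j\omega_j\operatorname{conv}X_j\subseteq F$. Conversely, for $x\in F$, the schedule with partial sums $\lfloor s_k+\theta\rfloor$ belongs to $X^\theta$, and its average over $\theta$ is $x$. Averaging over each interval splits $x$ among the sets $\omega_j\operatorname{conv}X_j$ without prediction. So these sets sum to $F$, and by Theorem 1 their agilities sum to $\mathcal A(F)$. Put $w_j=(\overline P-\underline P)\omega_j$.

Each pair $(X_j,X_j)$ is agile. Indeed, a feasible request with partial sums $s_k$ is served by the two schedules with partial sums $\lfloor s_k/2\rfloor$ and $\lceil s_k/2\rceil$. Lemma 6 gives $\mathcal A(\operatorname{conv}X_j)=\mathcal A(X_j)$.

Replacing every translated storage unit by its scaled component hulls changes neither the aggregate nor the sum of agilities. By Theorems 1 and 2, the portfolio is therefore agile exactly when every pair of component hulls is agile. This means that all gaps of pairs of components vanish, and Lemma 6 completes the proof. ∎

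**Theorem 4:**

(a) Whether $N$ on/off sets of width $M$ form an agile portfolio can be decided with $O(N^2KM^4)$ arithmetic operations on integers of $O(K)$ bits. If they do, the counting rule is optimal.

(b) Whether a portfolio of storage units with rational data is agile can be decided in polynomial time. If it is, the fractional counting rule is optimal.

*Proof:* (a) Delete the nodes that lie on no complete path. Count paths backwards to obtain the Counting Factor of every node. Each count is at most $2^K$.

By Theorems 1 and 2, it suffices to check for each pair of units that the counting rule, with a fixed tie-break, serves every feasible request. Search the graph whose vertices consist of a sample, the two nodes reached by an arbitrary dispatch, and the two nodes reached by the rule on the same request. There are $O(KM^4)$ vertices, each with at most four successors. Every partial dispatch extends to a feasible one. So the pair fails exactly when, at some reachable vertex, the arbitrary dispatch has a move whose total the rule cannot supply.

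(b) Apply this pair test to the at most $N(2K+1)$ components from Lemma 7. ∎

**Remark 3 (Single Requests):** For the units in (a), deciding whether one given request is feasible is strongly NP-hard. Take a 3-Partition instance [17] with numbers $a_i$ summing to $mB$. Let unit $i$ run at most once, for exactly $a_i$ samples, and request $m$ blocks of $B$ ones separated by zeros. Theorem 4 nevertheless decides in polynomial time whether all feasible requests can be served without prediction.

### B. Explicit Criteria

Let $U(A,n)$ be the set of binary schedules supported on $A$ with at most $n$ ones. Write $A_{<t}$ and $A_{>t}$ for the parts of $A$ before and after sample $t$.

An integrator of [1] with power limit $P$, remaining energy $E$ and availability set $A$ has the components $U(A,\lfloor E/P\rfloor)$ and $U(A,\lceil E/P\rceil)$. By Lemma 7, the next theorem therefore also settles the case of continuous integrators with arbitrary ratings.

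**Definition 8 (Conflict):** The units $U(A,n)$ and $U(B,m)$ *conflict* if there are $t\in A\cap B$ and integers $a,b$ with

$$\max(1,n-|A_{<t}|)\le a\le\min(n,|A_{>t}|),$$
$$\max(1,m-|B_{<t}|)\le b\le\min(m,|B_{>t}|),$$
$$-|B_{>t}\setminus A|<a-b<|A_{>t}\setminus B|.$$

**Theorem 5:** A portfolio of units $U(A_i,n_i)$ is agile if and only if no two of them conflict. If $A$ and $B$ are intervals and $A$ ends $\alpha\ge0$ samples after $B$, then $U(A,n)$ and $U(B,m)$ conflict exactly when

$$ \alpha\ge2,\qquad|A\cap B|\ge2,\qquad2\le n\le|A|-2,\qquad1\le m\le|B|-1. \tag{13}$$

*Proof:* By Theorem 2 it suffices to treat a pair.

Suppose $(t,a,b)$ is a conflict. Take a request history generated by running the units $n-a$ and $m-b$ times before $t$, and request 1 at $t$. Whatever a strategy does, the remaining budgets then sum to $a+b-1$.

Choose $S\subseteq A_{>t}$ of size $a$ with as few samples in $B$ as possible. Then

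$$|S\cap B|=\max(0,a-|A_{>t}\setminus B|)\le b-1.$$

Continue the request with 2 on $S\cap B$, with 1 on $S\setminus B$, and with 0 elsewhere. This request is feasible, with the second unit serving sample $t$. It needs $a$ runs of the first unit after $t$. Symmetrically, another feasible continuation needs $b$ runs of the second unit. No strategy can serve both.

Suppose there is no conflict. A choice arises only when the request is 1 at some $t\in A\cap B$ and both remaining budgets $a,b$ are positive. After interchanging the units if necessary, the absence of a conflict gives

$$a>|A_{>t}|\qquad\text{or}\qquad a-b\ge|A_{>t}\setminus B|.$$

We show that using the first unit at $t$ keeps the request feasible. Take a completion that uses the second unit at $t$. Let $S$ and $S'$ be the later samples served by the two units, so $|S|\le a$ and $|S'|\le b-1$. If $|S|<a$, move sample $t$ to the first unit. If $|S|=a$, the second alternative holds, and

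$$|S\cap B|\ge a-|A_{>t}\setminus B|\ge b>|S'|.$$

Move $t$ to the first unit, and move a sample of $(S\cap B)\setminus S'$ to the second. Thus the pair is agile.

For intervals, the last condition of Definition 8 reads $0<a-b<\alpha$. A conflict then forces $\alpha\ge2$ and $t<\max B$, so $|A\cap B|\ge2$. It also forces $1\le b\le|B_{>t}|$ and $2\le a\le|A_{>t}|-1$, which give the bounds on $m$ and $n$ in (13). Conversely, under (13) a conflict is given by $t=\max B-1$, $b=1$ and $a=\max(2,n-|A_{<t}|)$. ∎

Two models of minimum runtime are considered next. For $1\le L\le n$, let $R(n,L)$ be the set of binary schedules with at most $n$ ones in which every maximal run of ones has length at least $L$.

A *block unit* has an arrival sample and a budget of activations. Each activation lasts exactly $L$ samples and lies between the arrival and sample $K$. Successive activations start at least $L'\ge L$ samples apart. For $L'=L$, this is a minimum runtime under which runs are extended by whole blocks.

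**Theorem 6:**

(a) Let $N\ge2$ and $K\ge2\max_in_i$. The portfolio of units $R(n_i,L_i)$ is agile if and only if all $L_i=1$, or all the numbers $n_i$ and $L_i$ have one common value.

(b) Every portfolio of block units with common $L$ and $L'$ is agile, whatever their arrivals and budgets.

*Proof:* By Theorem 2 it suffices to treat pairs. Requests are written as words, padded with zeros.

(a) Suppose $L_1>L_2$. The feasible request $1^{L_2}$ forces the second unit to serve sample 1. In the feasible request $1^{L_1-L_2}2^{L_2}$, the first unit is on at sample $L_1$ and off afterwards, so it must serve sample 1. The pair is not agile.

Suppose $L_1=L_2=L\ge2$ and $n=\max(n_1,n_2)>L$. The request $1^k$ is feasible for $L\le k\le n$ and for $2L\le k\le n_1+n_2$. On the request $1^{n_1+n_2}$, an optimal strategy must change units. Let the first change occur after sample $s$, so $L\le s\le n$. The newly started unit must run through sample $s+L$. The strategy therefore fails on $1^k$ whenever $s<k<s+L$. One such request is feasible: take $k=L+1$ if $s=L$, and $k=s+L-1$ if $s>L$. The pair is not agile.

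If $L_1=L_2=1$, the pair is agile by Theorem 5. If $n_1=n_2=L_1=L_2$, a choice arises only while both units are unused, and then the two options are symmetric. This pair is also agile.

(b) The request up to any sample determines the number of activations starting there. A choice arises only when one start is needed at a sample $t$ and both units are able to start. Let their remaining budgets be $a\ge b$. We show that starting the first unit keeps the request feasible.

Take a completion in which the second unit starts at $t$. Let $S$ and $S'$ be the starts of the two units from $t$ on. Join a start in $S$ to a start in $S'$ if they are less than $L'$ apart. This bipartite graph has maximum degree two, and the start $t$ has degree at most one. In each connected component, the numbers of starts from $S$ and $S'$ differ by at most one. Interchanging the owners in a component preserves the request and the spacing constraints. This is the Kempe exchange of graph coloring.

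Interchange the owners in the component of $t$. It is a path with $t$ as an end, so the first unit gains zero or one start. If its budget is now exceeded, it gained one, and originally $|S|=a\ge b\ge|S'|$. Some other component then has one more start in $S$ than in $S'$. Interchange that component too, which restores both original counts. ∎

Theorems 5 and 6(a) confirm the doubt expressed in [1] and give the exceptions for these models. Theorem 6(b) shows that runtime constraints, rest periods and staggered arrivals can nevertheless be compatible with exact optimality. In all the positive cases the same counting rule is optimal.

## V. NUMERICAL EXAMPLE

Let $K=4$ and consider the on/off units in Table I. No pair satisfies (13), so the portfolio is agile. At the first sample the counting rule uses the order 4, 1, 2, 3.

| $i$ | $A_i$ | $n_i$ | Feasible schedules | $\kappa_i$ |
|---|---|---|---|---|
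| 1 | {1,2,3,4} | 3 | 15 | 7/15 |
| 2 | {1,2} | 1 | 3 | 1/3 |
| 3 | {1,2,3,4} | 1 | 5 | 1/5 |
| 4 | {1} | 1 | 2 | 1/2 |

TABLE I: An agile portfolio with availability constraints.

Two natural priorities fail on this portfolio. The Agility Factor of [1], which was not designed for availability, ranks unit 1 first. It then fails on the feasible request $(1,3,1,1)$, which needs unit 4 at the first sample. Earliest departure first ranks units 4 and 2 first. It then fails on the feasible request $(2,3,0,0)$, which needs units 4 and 1. The counting rule serves both.

For a pair that is not agile, let $K=2$, $X=\{00,11\}$ and $Y=\{00,10,01\}$. Then $\mathcal A(X)+\mathcal A(Y)=\ln6$. For $C=\operatorname{conv}(X+Y)$, the function $V_C$ is piecewise linear, with values $\ln2$, $2\ln2$ and $0$ at the points $0$, $1$ and $2$. Hence

$$\mathcal A(C)=\ln2+\ln(1+2)+\ln(1+\tfrac14)=\ln\tfrac{15}2,$$

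and the gap is $\ln(5/4)$. By Theorem 3, with $n$ units of each type, every prediction-free strategy has worst-case imbalance above $0.08\,n$.

## VI. DISCUSSION

For convex units and for equally rated on/off units, this paper has determined when prediction is unnecessary. Agility is always superadditive, and equality holds exactly when an optimal prediction-free strategy exists. One strategy then achieves the optimum. With one balance equation, every failure can be traced to two units.

The logistic distribution was chosen because it turns agility into counting. The proofs of Theorems 1 and 2 use only that prices are independent across samples, have finite means and have full support. The prices may therefore be centered on any forecast, and a wrong forecast does no harm to an agile portfolio.

Three limitations should be noted. The units are assumed known, and only the request is uncertain. For a general convex unit, evaluating (3) requires a stochastic dynamic program for that unit, and no polynomial bound is claimed. Finally, when the gap is positive, Theorem 3 gives a lower bound on the imbalance, but no performance guarantee for the Maximum Agility Strategy is proved. Finding conditions under which a small gap makes this strategy nearly optimal is the natural next step.

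## REFERENCES

[1] M. Petersen, J. Bendtsen, J. Stoustrup, Optimal Dispatch Strategy for the Agile Virtual Power Plant, American Control Conference, 2012.

[2] A. Nayyar, M. Negrete-Pincetic, K. Poolla, P. Varaiya, Duration-Differentiated Services in Electricity, arXiv:1404.1112, 2014.

[3] M. P. Evans, S. H. Tindemans, D. Angeli, Minimising Unserved Energy Using Heterogeneous Storage Units, arXiv:1807.09044, 2018.

[4] S. Zachary, S. H. Tindemans, M. P. Evans, J. R. Cruise, D. Angeli, Scheduling of Energy Storage, Philosophical Transactions of the Royal Society A, Volume 379, Issue 2202, 2021.

[5] M. K. Petersen, K. Edlund, L. H. Hansen, J. Bendtsen, J. Stoustrup, A Taxonomy for Modeling Flexibility and a Computationally Efficient Algorithm for Dispatch in Smart Grids, American Control Conference, 2013.

[6] A. Subramanian, M. Garcia, A. Domínguez-García, D. Callaway, K. Poolla, P. Varaiya, Real-Time Scheduling of Deferrable Electric Loads, American Control Conference, 2012.

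[7] D. Angeli, Z. Dong, G. Strbac, On Optimal Coordinated Dispatch for Heterogeneous Storage Fleets with Partial Availability, IEEE Transactions on Control of Network Systems, Volume 10, 2023, pp. 1137–1148.

[8] D. Madjidian, M. Roozbehani, M. A. Dahleh, Energy Storage from Aggregate Deferrable Demand: Fundamental Trade-Offs and Scheduling Policies, IEEE Transactions on Power Systems, Volume 33, 2018.

[9] S. Li, A. Shetty, K. Poolla, P. Varaiya, Optimal Resource Procurement and the Price of Causality, arXiv:1906.02907, 2019.

[10] P. Whittle, Restless Bandits: Activity Allocation in a Changing World, Journal of Applied Probability, Volume 25A, 1988, pp. 287–298.

[11] H. A. Abdelghany, S. H. Tindemans, M. M. de Weerdt, H. la Poutré, Distributed Coordination of Deferrable Loads: A Real-Time Market with Self-Fulfilling Forecasts, arXiv:2004.03236, 2020.

[12] J. Rust, Optimal Replacement of GMC Bus Engines: An Empirical Model of Harold Zurcher, Econometrica, Volume 55, 1987, pp. 999–1033.

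[13] T. Li, S. H. Low, A. Wierman, Real-Time Flexibility Feedback for Closed-Loop Aggregator and System Operator Coordination, arXiv:2006.13814, 2020.

[14] U. Boker, K. Lehtinen, Token Games and History-Deterministic Quantitative Automata, arXiv:2110.14308, 2021.

[15] R. T. Rockafellar, Convex Analysis, Princeton University Press, 1970.

[16] R. M. Starr, Quasi-Equilibria in Markets with Non-Convex Preferences, Econometrica, Volume 37, 1969, pp. 25–38.

[17] M. R. Garey, D. S. Johnson, Computers and Intractability, W. H. Freeman, 1979.
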